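# Stochastic Compositional Minimax Optimization with Near-Optimal Primal Gradient Complexity in Every Dual Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** For stochastic compositional minimax problems with smooth samples, Deng, Qiao and Mahdavi proved gradient complexities of $O(\kappa^2\epsilon^{-3})$ in the nonconvex-strongly-concave setting and $O(\epsilon^{-7})$ in the nonconvex-concave setting. The best bounds now known, even without composition, are $O(\kappa^{3/2}\epsilon^{-3})$ and $O(\epsilon^{-6})$. We go below these in two ways. First, $O(\sqrt\kappa\,\epsilon^{-3})$ and $O(\epsilon^{-4})$ stochastic gradients in the primal variable suffice in any dimension, with no increase in the total number of oracle calls. Second, if the bounded dual domain has dimension $q$, the primal counts drop to $\tilde O(\kappa^{\frac12-\frac1{2q}}\epsilon^{-3})$ and $\tilde O(\epsilon^{-4+\frac2{q+1}})$, and the total counts drop to $\tilde O(\kappa^{\frac32-\frac1{2q}}\epsilon^{-3})$ and $\tilde O(\epsilon^{-6+\frac2{q+1}})$. The composition may involve both variables. A lower bound for zero-respecting algorithms under mean-square smoothness shows that the primal counts are optimal for every $q$, up to logarithmic factors.

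## 1 Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathcal Y}\ F(x,y):=h(x)+f(g(x,y))-r(y),\tag{1}$$

where $g(x,y)=\mathbb E\,g(x,y;\xi)$, $f(z)=\mathbb E f(z;\zeta)$, and $\mathcal Y\subset\mathbb R^q$ is convex and compact. It contains the three patterns introduced by Deng, Qiao and Mahdavi [1]:

- composition on $x$, where the inner map is $(g(x),y)$;
- composition on $y$, where it is $(x,g(y))$;
- composition on both variables.

Let $\omega=(\xi,\zeta)$ have independent components. An algorithm may evaluate $g(x,y;\xi)$ and the two vectors

$$V(x,y,z;\omega)=\nabla h(x)+\nabla_xg(x,y;\xi)^\top\nabla f(z;\zeta),\qquad U(x,y,z;\omega)=\nabla_yg(x,y;\xi)^\top\nabla f(z;\zeta)-\nabla r(y).$$

We call an evaluation of $V$ a *primal call* and an evaluation of $U$ a *dual call*. The fastest method of [1], CODA-Primal+, makes equally many of each, and its rates do not depend on $q$. In the applications of primal composition given in [1], however, the two calls differ in cost and $q$ is often small.

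**AUC optimization.** The dual variable is a scalar. Its derivative needs only the model's predictions, whereas a primal call differentiates through the model and through an inner gradient step.

**Compositional constraints.** There is one multiplier per constraint, and the dual gradient is the vector of constraint values.

**Robust MAML.** The dual variable weights the tasks, and its gradient is the vector of task losses.

We therefore ask how many primal calls are needed, and whether a small $q$ helps. Let $\kappa$ be the dual condition number, with $\kappa=\infty$ for a merely concave problem. Up to logarithmic factors, the number of primal calls needed is

$$N_q:=\epsilon^{-3}\min\Big\{\kappa^{\frac{q-1}{2q}},\ \epsilon^{-\frac{q-1}{q+1}}\Big\}.$$

| Setting | Method | Primal calls | All calls |
|---|---|---|---|
| Nonconvex-strongly-concave | CODA-Primal+ [1, Theorem 6] | $O(\kappa^2\epsilon^{-3})$ | $O(\kappa^2\epsilon^{-3})$ |
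| | Zhang and Gao [4], VR-SPDE† [8] | $O(\kappa^{3/2}\epsilon^{-3})$ | $O(\kappa^{3/2}\epsilon^{-3})$ |
| | **Theorem 1** | $O(\kappa^{1/2}\epsilon^{-3})$ | $O(\kappa^{3/2}\epsilon^{-3})$ |
| | **Theorem 2** | $\tilde O(\kappa^{\frac12-\frac1{2q}}\epsilon^{-3})$ | $\tilde O(\kappa^{\frac32-\frac1{2q}}\epsilon^{-3})$ |
| Nonconvex-concave | CODA-Primal+ [1, Theorem 7] | $O(\epsilon^{-7})$ | $O(\epsilon^{-7})$ |
| | VR-SPDE† [8], Khan and Xu† [9] | $O(\epsilon^{-6})$ | $O(\epsilon^{-6})$ |
| | **Theorem 1** | $O(\epsilon^{-4})$ | $O(\epsilon^{-6})$ |
| | **Theorem 2** | $\tilde O(\epsilon^{-4+\frac2{q+1}})$ | $\tilde O(\epsilon^{-6+\frac2{q+1}})$ |

*Table 1: Rates of variance-reduced methods. †: no composition.*

**Contributions.**

- We reduce the best known number of primal calls by a factor $\kappa$ in the strongly concave setting and $\epsilon^{-2}$ in the concave setting. The bound is dimension-free, has no logarithms, and needs only a Polyak–Łojasiewicz (PL) type inequality in $y$ (Section 3).
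- We give a gradient estimator whose cost depends on packing numbers of the query set rather than on the length of the trajectory. For every fixed $q$ it lowers both the primal and the total complexity by a polynomial factor (Section 4).
- We prove that zero-respecting algorithms need $\Omega(N_q)$ primal calls, even if all other calls are free (Section 5).

## 2 Related Works

**Compositional optimization.** For strongly concave compositional problems, Gao et al. [2] obtained $O(\kappa^4\epsilon^{-4})$ and Liu et al. [3] obtained $O(\kappa^3\epsilon^{-3})$, both for the gradient of the value function. Theorems 6 and 7 of [1], which we improve, use its Moreau envelope. Zhang and Gao [4] reached $O(\kappa^{3/2}\epsilon^{-3})$ for multilevel compositions under a PL condition. Zhang, Wu and Zheng [5] proved $O(\epsilon^{-8})$ for concave problems with unit batches and without smooth samples. For convex outer functions, Zhang and Xiao [6] counted inner values and Jacobians separately.

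**Nonconvex minimax optimization.** Without composition, SAPD+ [7] achieves $O(\kappa^2\epsilon^{-3})$ and $O(\epsilon^{-6})$. VR-SPDE [8] improves the first bound to $O(\kappa^{3/2}\epsilon^{-3})$, and Khan and Xu [9] treat Kurdyka–Łojasiewicz duals. Lower bounds of order $\kappa^{3/2}\epsilon^{-3}$ [10, 11] and $\epsilon^{-6}$ [10] hold for zero-respecting methods. They count joint gradients and let the dual dimension grow, so they are consistent with our results.

**Tools from earlier work.** Our recursive estimators are those of SARAH and SPIDER [12, 13], nested as in [14]. Ascending in $y$ while $x$ is tied to a slowly moving center is the idea of smoothed GDA [15]. The estimator in Section 4 draws on multilevel Monte Carlo for parametric integrals [16], nested variance reduction [17], navigating nets [18] and robust mean selection [19]. Cutting planes on a low-dimensional block appear in [20], and their accuracy certificates in [21]. The lower bound builds on probabilistic zero-chains [22] and Lasry–Lions regularization [23].

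## 3 Dual Variable of Arbitrary Dimension

We drop $\omega$ to denote expectations. As usual, the sample gradients are unbiased, so $\nabla_xF=V(x,y,g(x,y))$ and $\nabla_yF=U(x,y,g(x,y))$.

**Assumption 1.** The diameter of $\mathcal Y$ is at most $D$, and $\nabla F$ is $\ell$-Lipschitz with $0<\ell\le L$. Each map $Z\in\{V,U,Lg\}$ satisfies, for all arguments $w,w'$,

$$\mathbb E\|Z(w;\omega)-Z(w)\|^2\le\sigma^2,\qquad \mathbb E\|Z(w;\omega)-Z(w';\omega)\|^2\le L^2\|w-w'\|^2.\tag{2}$$

The hypotheses of [1, Theorems 6 and 7] imply Assumption 1. There, the samples of $f$ and $g$ are smooth and their gradients have bounded second moments, so products of independent sample gradients satisfy (2). The terms $h$ and $r$ are smooth because $F$ and $f\circ g$ are. Rescaling $z$ makes $g$ 1-Lipschitz in mean square. Our $L$ and $\sigma$ are then polynomial in the constants of [1].

Let $N_{\mathcal Y}$ denote the normal cone, and define

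$$\Phi(x)=\max_{y\in\mathcal Y}F(x,y),\quad \operatorname{gap}(x,y)=\Phi(x)-F(x,y),\quad \operatorname{res}(x,y)=\operatorname{dist}\big(\nabla_yF(x,y),N_{\mathcal Y}(y)\big).$$

**Assumption 2.** For some $\mu\in(0,L]$ and $\delta\ge0$, we have $\operatorname{gap}\le\delta+\operatorname{res}^2/(2\mu)$ everywhere. We write $\kappa=L/\mu$.

Strong concavity with modulus $\mu$ gives this with $\delta=0$. Concavity gives $\operatorname{gap}\le D\operatorname{res}$, and hence Assumption 2 for every $\mu$, with $\delta=\mu D^2/2$.

**Definition 1 (Convergence measure).** Let $\Phi_{1/2\ell}(x)=\min_{x'}\{\Phi(x')+\ell\|x'-x\|^2\}$. As in [1], a random point $\hat x$ is *$\epsilon$-stationary* if $\mathbb E\|\nabla\Phi_{1/2\ell}(\hat x)\|^2\le\epsilon^2$.

We are given a starting point and finite bounds

$$\Delta\ge\Phi(x_0)-\inf\Phi+\operatorname{gap}(x_0,y_0),\qquad G\ge\sigma+\|\nabla F(x_0,y_0)\|.$$

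We always assume $\epsilon\le\min\{\sigma,L\Delta/G\}$. In the algorithms and their proofs we take $L=\sigma=1$. This amounts to measuring $x,y,z$ in units of $\sigma/L$ and $F$ in units of $\sigma^2/L$.

Our first method works in stages. During a stage, $y$ ascends while $x$ responds inside a ball of radius $R$. Let $\Pi_R$ be the projection onto $\{\|s\|\le R\}$. Let $\operatorname{Diff}_m(Z;w,w')$ be the average of $Z(w';\omega)-Z(w;\omega)$ over $m$ fresh samples.

> **Algorithm 1: Trust-region ascent.** Input: $R,K,n,P,b$.
>
> For $k=0,\dots,K-1$:
>
> 1. If $P$ divides $k$, *refresh* the estimates. Compute $z^0\approx g(x_k,y_k)$, then $u^0\approx U(x_k,y_k,z^0)$ and $v^0\approx V(x_k,y_k,z^0)$, with mean square errors at most $R^2/n$, $R^2/n$ and $R^2$. Otherwise use the estimates kept from the previous stage.
> 2. Set $s^0=0$ and $y^0=y_k$, and write $w^t=(x_k+s^t,y^t,z^t)$. For $t=0,\dots,n-1$, compute in order
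> $$s^{t+1}=\Pi_R(-v^t/2),\qquad y^{t+1}=\Pi_{\mathcal Y}(y^t+u^t/5),$$
> $$z^{t+1}=z^t+\operatorname{Diff}_{nb}\big(g;(x_k+s^t,y^t),(x_k+s^{t+1},y^{t+1})\big),$$
> $$u^{t+1}=u^t+\operatorname{Diff}_{nb}(U;w^t,w^{t+1}),\qquad v^{t+1}=v^t+\operatorname{Diff}_{b}(V;w^t,w^{t+1}).$$
> 3. Draw $\tau$ uniformly from $\{1,\dots,n\}$. Set $(x_{k+1},y_{k+1})=(x_k+s^\tau,y^\tau)$, and keep $z^\tau$, $u^\tau$ and $v_{k+1}:=v^\tau$.
>
> A run returns $(x_k,y_k,v_k)$ for a uniform $k\in\{1,\dots,K\}$. Make two independent runs and output the one with the smaller $\|v_k\|$.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Under Assumptions 1 and 2 with $\delta\le c\epsilon^2/L$, Algorithm 1 with the parameters in Appendix A finds an $\epsilon$-stationary point using*

$$N=O\Big(\frac{L\Delta}{\epsilon^2}\Big(\frac{\sigma\sqrt\kappa}{\epsilon}+\kappa\Big)\Big)$$

*primal calls, and $O(\kappa N)$ dual calls and evaluations of $g$. The hidden constants are absolute.*

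Appendix A contains the proof. For a concave problem we can always apply the theorem with $\mu=\min\{L,2c\epsilon^2/(LD^2)\}$. Put

$$\bar\kappa=\min\{\kappa,\epsilon^{-2}\}.$$

For fixed $L,\sigma,\Delta,D$, strongly concave and concave problems therefore need $O(\sqrt{\bar\kappa}\,\epsilon^{-3})$ primal calls and $O(\bar\kappa^{3/2}\epsilon^{-3})$ calls in total.

The saving comes from unequal accuracies. The dual gradient must be known to within $\epsilon/\sqrt\kappa$, but the primal gradient only to within $\epsilon$. Inside a stage, the larger primal error enters our potential function only through martingale increments and a boundary term.

## 4 Faster Rates in Dual Dimension $q$

Tracking a gradient to accuracy $\eta$ along a path of length $\Lambda$ costs SPIDER about $\Lambda/\eta^2$ samples. In Algorithm 1 the centers $x_k$ travel a distance $O(1/\epsilon)$, while $y$ may travel $\sqrt\kappa/\epsilon$. A path this long in a bounded subset of $\mathbb R^q$ must keep returning to places it has already visited. We exploit this by storing estimates at several scales.

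> **Algorithm 2: Multiscale cache for a map $Z$.** Levels $0,\dots,J$ store points with values, and start empty.
>
> On a query $w$, for $j=0,\dots,J$:
>
> - If level $j$ holds a point within distance $2^{-j}$ of $w$, select such a point.
> - Otherwise insert $w$ at level $j$ and select it. For $j=0$, its value is a robust estimate of $Z(w)$. For $j\ge1$, its value is that of the point $w'$ selected at level $j-1$, plus a robust estimate of $Z(w)-Z(w')$.
>
> Return the value of the point selected at level $J$.

The robust estimates are specified in Lemma 4. We keep one cache each for $g$, $U$ and $V$. For moderate $\kappa$, the caches supply the refreshes of Algorithm 1. For large or infinite $\kappa$, we replace the ascent loop by cutting planes, which visit few dual points per stage.

> **Algorithm 3: Trust-region cutting planes.** Input: $R,K,m$.
>
> For $k=0,\dots,K-1$:
>
> 1. Set $\mathcal Y^1=\mathcal Y$. For $t=1,\dots,m$, let $y^t$ be the centroid of $\mathcal Y^t$. Obtain $v^t\approx\nabla_xF(x_k,y^t)$ from the caches and set $s^t=-Rv^t/\|v^t\|$, or $s^t=0$ if $v^t=0$. Obtain $u^t\approx\nabla_yF(x_k+s^t,y^t)$ and set $\mathcal Y^{t+1}=\{y\in\mathcal Y^t:\langle u^t,y-y^t\rangle\ge0\}$.
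> 2. Find a probability vector $\pi$ minimizing $\max_{y\in\mathcal Y}\sum_t\pi_t\langle u^t,y-y^t\rangle$. Set $x_{k+1}=x_k+\sum_t\pi_ts^t$.
> 3. If $\sum_t\pi_t\|v^t\|\le(7+2D)R$ or $k=K-1$, output $x_{k+1}$.

**Theorem 2.** *Let Assumption 1 hold, and let $F(x,\cdot)$ be $\mu$-strongly concave with $0\le\mu\le L$. Put $\kappa=L/\mu\in[1,\infty]$. An $\epsilon$-stationary point can be found with an expected number of*

$$\tilde O(N_q)\ \text{ primal calls}\qquad\text{and}\qquad\tilde O(\bar\kappa N_q)\ \text{ calls in total}.$$

*The notation hides powers of $\log(2+1/\epsilon)$ and constants depending on $L,\sigma,\Delta,D,G$. These constants do not depend on $\kappa$, $q$ or any other dimension.*

Appendix B contains the proof. For a scalar dual variable, the theorem gives $\tilde O(\epsilon^{-3})$ primal calls even without strong concavity. Up to logarithms, this is the complexity of ordinary smooth nonconvex minimization [22]. The corresponding totals are $\tilde O(\kappa\epsilon^{-3})$ and $\tilde O(\epsilon^{-5})$. The theorem counts oracle calls only, and does not charge for storing the caches or computing centroids.

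## 5 A Matching Lower Bound

The hard problems have $g(x,y)=(x,y)$ and $h=r=0$, so a primal call returns $\nabla_xf(x,y;\zeta)$.

**Definition 2.** A randomized algorithm is *zero-respecting* if the $x$-part of every query, and of the output, is supported on coordinates in which an earlier primal response was nonzero. It may choose $y$ freely and reuse samples adaptively.

On such problems this class contains CODA-Primal+ and our algorithms, started at $x_0=0$.

**Theorem 3.** *There is an absolute constant $c>0$ such that the following holds for all $q\ge1$, $\kappa\in[1/c,\infty]$ and $\epsilon\le c$. Some problem on the unit ball $\mathcal Y\subset\mathbb R^q$ satisfies the hypotheses of Theorem 2, with $\ell=L$ and with $L,\sigma,\Delta,G$ absolute constants, and forces every zero-respecting algorithm that finds an $\epsilon$-stationary point to make at least $cN_q$ primal calls in expectation. This holds regardless of the number of dual calls and function evaluations.*

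Appendix C contains the proof. Thus the primal count in Theorem 2 is optimal up to logarithms. For $q\ge\log(1/\epsilon)$ we have $N_q=\Theta(\sqrt{\bar\kappa}\,\epsilon^{-3})$, so the dimension-free primal count in Section 3 is optimal up to a constant.

## 6 Conclusion

We have determined the primal gradient complexity of compositional minimax optimization in every dual dimension, up to logarithms. For every fixed dual dimension we have also lowered the total complexity below the dimension-free rates. We do not know whether these totals are optimal. Our lower bound uses mean-square smooth samples and zero-respecting algorithms, and we have not extended it to individually smooth samples or to arbitrary algorithms.

## Appendix

**Organization.** Appendices A, B and C prove Theorems 1, 2 and 3. Both upper bounds use the following certificate of stationarity.

**Lemma 1.** *If $\Psi$ is a convex combination of functions $F(\cdot,y)$ with $y\in\mathcal Y$, then*

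$$\|\nabla\Phi_{1/2\ell}(x)\|^2\le4\|\nabla\Psi(x)\|^2+8\ell\,(\Phi(x)-\Psi(x)).$$

*Proof.* Let $x'$ minimize the $\ell$-strongly convex function $\Phi+\ell\|\cdot-x\|^2$, and let $t=\|x'-x\|$. Then $\|\nabla\Phi_{1/2\ell}(x)\|=2\ell t$ and

$$\Phi(x)\ge\Phi(x')+\tfrac32\ell t^2\ge\Psi(x')+\tfrac32\ell t^2\ge\Psi(x)-t\|\nabla\Psi(x)\|+\ell t^2.$$

Now use $t\|\nabla\Psi(x)\|\le\ell t^2/2+\|\nabla\Psi(x)\|^2/(2\ell)$. ∎

## A Proof of the Dimension-Free Bound

Take $R=\sqrt c\,\epsilon$ with $c\le1$, so that $\delta\le R^2$. Set

$$K=\lceil\Delta/R^2\rceil,\qquad n=\lceil200\kappa\rceil,\qquad b=400P.$$

The period $P$ is arbitrary for now. Within stage $k$, define

$$e_z^t=z^t-g(x_k+s^t,y^t),\qquad e_u^t=u^t-U(w^t),\qquad e_v^t=v^t-V(w^t),$$

and $d_t^2=\|s^{t+1}-s^t\|^2+\|y^{t+1}-y^t\|^2$. We track four quantities:

$$S_k=\sum_{t<n}\mathbb E d_t^2,\qquad A_k=R\,\mathbb E\|\nabla_xF(x_k,y_k)\|,\qquad\Gamma_k=\mathbb E\operatorname{gap}(x_k,y_k),$$

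$$\mathcal E_k=R^2+\max_t\mathbb E\|e_v^t\|^2+n\max_t\mathbb E\|e_u^t\|^2+n\max_t\mathbb E\|e_z^t\|^2.$$

The iterates $x_k+s^t$ and $y^t$ are bounded, so these quantities are finite. By (2) and Jensen's inequality, the mean maps are 1-Lipschitz, $\mathbb E\|z^{t+1}-z^t\|^2\le\mathbb Ed_t^2$, and

$$\mathbb E\|v^{t+1}-v^t\|^2\le\mathbb E\|w^{t+1}-w^t\|^2\le2\,\mathbb Ed_t^2.\tag{3}$$

**Lemma 2 (Tracking error).** $\sum_{k<K}\mathcal E_k\le4KR^2+\frac1{80}\sum_{k<K}S_k$.

*Proof.* The increments of $e_v^t$, $e_u^t$ and $e_z^t$ are martingale differences. Their second moments are at most $2\mathbb Ed_t^2/b$, $2\mathbb Ed_t^2/(nb)$ and $\mathbb Ed_t^2/(nb)$. The mean square errors are nondecreasing in $t$, so those kept at the independent time $\tau$ are at most those at time $n$. If $k'\le k$ is the latest refresh, this gives

$$\mathcal E_k\le4R^2+\frac5b\sum_{j=k'}^kS_j.$$

Each $S_j$ occurs for at most $P$ values of $k$, and $5P/b=1/80$. ∎

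**Lemma 3 (One stage).** *For every $k<K$,*

$$S_k\le\Gamma_k+A_k+10\mathcal E_k,\tag{4}$$

$$\Gamma_{k+1}\le\delta+(S_k+\mathcal E_k)/10,\tag{5}$$

$$\mathbb E\Phi(x_{k+1})\le\mathbb E\Phi(x_k)-A_{k+1}+\Gamma_{k+1}+S_k/200+5\mathcal E_k.\tag{6}$$

*Proof.* Write $F^t$ and $\nabla F^t$ for the value and gradient at $(x_k+s^t,y^t)$, and let $a^t=V(w^t)$. Then

$$\|a^t-\nabla_xF^t\|\le\|e_z^t\|,\qquad\|u^t-\nabla_yF^t\|\le\|e_u^t\|+\|e_z^t\|.$$

Define $H(v)=\max_{\|s\|\le R}\{-\langle v,s\rangle-\|s\|^2\}$. Its gradient $-\Pi_R(-v/2)$ is $\frac12$-Lipschitz, and $\nabla H(v^t)=-s^{t+1}$. Also,

$$\max\{0,R\|v\|-R^2\}\le H(v)\le R\|v\|.$$

*Proof of (4).* The projection step gives $\langle u^t,y^{t+1}-y^t\rangle\ge5\|y^{t+1}-y^t\|^2$. Moreover,

$$(2\|e_z^t\|+\|e_u^t\|)d_t\le\tfrac12d_t^2+\tfrac52(\|e_z^t\|^2+\|e_u^t\|^2).$$

Smoothness of $F$ therefore yields

$$F^{t+1}-F^t\ge\langle a^t,s^{t+1}-s^t\rangle+5\|y^{t+1}-y^t\|^2-d_t^2-\tfrac52(\|e_z^t\|^2+\|e_u^t\|^2).$$

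Consider the potential $W^t=F^t-\langle a^t,s^t\rangle-H(v^t)$. By smoothness of $H$,

$$W^{t+1}-W^t\ge5\|y^{t+1}-y^t\|^2-d_t^2-\tfrac14\|v^{t+1}-v^t\|^2-\tfrac52(\|e_z^t\|^2+\|e_u^t\|^2)+\langle s^{t+1},e_v^{t+1}-e_v^t\rangle.$$

The last term has mean zero, because the batch for $v^{t+1}$ is drawn after $s^{t+1}$ and $w^{t+1}$ are fixed.

Next, $\|s^1-s^0\|\le R$, and $\|s^{t+1}-s^t\|\le\frac12\|v^t-v^{t-1}\|$ for $t\ge1$. By (3), $\sum_t\mathbb E\|s^{t+1}-s^t\|^2\le R^2+S_k/2$. Hence $\sum_t\mathbb E\|y^{t+1}-y^t\|^2\ge S_k/2-R^2$. Summing the potential inequality and using (3) again gives

$$\mathbb E[W^n-W^0]\ge S_k-5R^2-\tfrac52\mathcal E_k.$$

At the two endpoints,

$$W^n\le F(x_k,y^n)+\tfrac12R^2+R\|e_z^n\|\le\Phi(x_k)+\tfrac12R^2+R\|e_z^n\|,$$

$$W^0\ge F(x_k,y_k)-R\big(\|\nabla_xF(x_k,y_k)\|+\|e_v^0\|+\|e_z^0\|\big).$$

Thus $\mathbb E[W^n-W^0]\le\Gamma_k+A_k+2\mathcal E_k$, which proves (4).

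*Proof of (5).* Since $u^t-5(y^{t+1}-y^t)\in N_{\mathcal Y}(y^{t+1})$,

$$\operatorname{res}(x_k+s^{t+1},y^{t+1})^2\le(6d_t+\|e_u^t\|+\|e_z^t\|)^2\le38\,(d_t^2+\|e_u^t\|^2+\|e_z^t\|^2).$$

Average over $t$ and apply Assumption 2. This gives $\Gamma_{k+1}\le\delta+\frac{19\kappa}n(S_k+\mathcal E_k)$.

*Proof of (6).* We have $\langle v^t,s^{t+1}\rangle\le-H(v^t)\le R^2-R\|v^t\|$ and $\|\nabla_xF^{t+1}-v^t\|\le d_t+\|e_v^t\|+\|e_z^t\|$. Hence

$$\begin{aligned}F^{t+1}&\le F(x_k,y^{t+1})+\langle\nabla_xF^{t+1},s^{t+1}\rangle+\tfrac12R^2\\&\le\Phi(x_k)-R\|\nabla_xF^{t+1}\|+\tfrac32R^2+2R(d_t+\|e_v^t\|+\|e_z^t\|)\\&\le\Phi(x_k)-R\|\nabla_xF^{t+1}\|+\tfrac92R^2+d_t^2+\|e_v^t\|^2+\|e_z^t\|^2.\end{aligned}$$

Add $\operatorname{gap}(x_k+s^{t+1},y^{t+1})$ to both sides, average over $t$, and use $n\ge200$. ∎

### A.1 Proof of Theorem 1

Let $S$ and $\mathcal E$ be the sums over $0\le k<K$, and let $A$ and $\Gamma$ be the sums over $1\le k\le K$. Summing (5) and (6) gives

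$$\Gamma\le K\delta+(S+\mathcal E)/10,\qquad A\le\Phi(x_0)-\inf\Phi+\Gamma+S/200+5\mathcal E.$$

We also have $A_0\le RG\le\Delta\le KR^2$. Insert these bounds into the sum of (4) and apply Lemma 2:

$$S\le2\Delta+2K\delta+0.205\,S+15.2\,\mathcal E\le65KR^2+0.4\,S.$$

It follows that

$$S,\ \mathcal E,\ \Gamma,\ A=O(KR^2).\tag{7}$$

The triple $(x,y,v)$ returned by one run therefore satisfies

$$\mathbb E\operatorname{gap}(x,y)=O(R^2),\qquad\mathbb E\|v-\nabla_xF(x,y)\|^2=O(R^2),\qquad\mathbb E\|v\|=O(R).$$

Choosing between two runs at most doubles the first two bounds. By independence,

$$\mathbb E\min\{\|v\|,\|v'\|\}^2\le\mathbb E\|v\|\;\mathbb E\|v'\|=O(R^2).$$

Let $(\hat x,\hat y)$ be the selected pair. Lemma 1 with $\Psi=F(\cdot,\hat y)$ gives $\mathbb E\|\nabla\Phi_{1/2\ell}(\hat x)\|^2=O(R^2)$, which is at most $\epsilon^2$ for small $c$. This conclusion holds for every $P$ and every refresh procedure with the stated accuracy.

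Finally, take $P=\lceil1/(R\sqrt n)\rceil$. Refresh by plain averages, with $\lceil R^{-2}\rceil$ samples for $V$ and $n\lceil R^{-2}\rceil$ samples each for $g$ and $U$. Since $K\ge1/R$, the number of primal calls per run is

$$\lceil K/P\rceil\lceil R^{-2}\rceil+2Knb=O(K\sqrt n/R+Kn).$$

There are $2n$ times as many other calls. Restoring the units completes the proof. ∎

## B Proof of the Bound in Dual Dimension $q$

Let $\operatorname{Pack}(\mathcal W,\rho)$ be the largest number of points of $\mathcal W$ whose pairwise distances exceed $\rho$.

**Lemma 4 (Multiscale cache).** *Let $Z$ satisfy (2) with $L=\sigma=1$. Let $\eta,p\in(0,1]$ and $J=\lceil\log_2(2/\eta)\rceil$. Algorithm 2 can answer up to $M$ adaptive queries so that its largest error has second moment at most $\eta^2$ and exceeds $\eta$ with probability at most $p$. If $\mathcal W$ is the set of queries, the number of calls is*

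$$O\Big(\frac{J^2\log(2MJ/p)}{\eta^2}\sum_{j=0}^J4^{-j}\operatorname{Pack}(\mathcal W,2^{-j})\Big).$$

*Proof.* Put $s=\eta/(100(J+1))$ and $m=4+\lceil\log_2(M(J+1)/p)\rceil$. An insertion at level $j$ samples either $Z(w;\omega)$ or $Z(w;\omega)-Z(w';\omega)$. In both cases the variance is at most $4^{1-j}$.

Form $m$ independent averages of $\lceil4^{1-j}/s^2\rceil$ fresh samples. Around each average, take the smallest ball containing more than half of the averages. The robust estimate is the center of the smallest of these balls, as in [19].

Let $t\ge1$. If more than half of the averages lie within $ts$ of the true mean, the chosen ball has radius at most $2ts$ and contains one of them. The error is then at most $3ts$. By Chebyshev's inequality, the opposite event has probability at most $2^mt^{-m}$, conditionally on the past.

There are at most $M(J+1)\le p2^m$ insertions. Write their largest estimation error as $12sX$. A union bound gives $\Pr(X>u)\le pu^{-m}$ for $u\ge1$, and hence $\mathbb EX^2\le2$.

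A stored value is a telescoping sum of at most $J+1$ robust estimates. Every answer thus has error at most

$$2^{-J}+12(J+1)sX\le\eta\,(0.5+0.12X),$$

which proves both error bounds. The points stored at level $j$ are queries at mutual distance greater than $2^{-j}$. This proves the bound on the number of calls. ∎

**Lemma 5 (Compositional estimates).** *Let $0<\eta\le R\le1$ and $p\le1/M$. For up to $M$ adaptive queries $(x,y)$, forming a set $\mathcal W$, one can return $z\approx g(x,y)$, $u\approx U(x,y,z)$ and $v\approx V(x,y,z)$ with errors at most $\eta$, $\eta$ and $R$. These bounds hold in root mean square, and they hold for all queries simultaneously with probability at least $1-3p$. Let*

$$\mathcal C=\sup_{0<\rho\le1}\rho^2\,\mathbb E\operatorname{Pack}(\mathcal W,\rho).$$

*Up to powers of $\log(2M/(p\eta))$, the expected cost is $O(\mathcal C/R^2)$ primal calls and $O(\mathcal C/\eta^2)$ other calls.*

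*Proof.* Use a cache of accuracy $\eta/16$ for $g$. Pass the points $(x,y,z)$ to caches of accuracy $\eta$ for $U$ and $R$ for $V$. These two caches use only radii $\rho\ge\eta/4$.

Suppose all errors of the first cache are at most $\eta/16\le\rho/4$. Since $g$ is 1-Lipschitz, two points $(x,y,z)$ at distance greater than $\rho$ come from queries at distance greater than $\rho/4$. Otherwise, which happens with probability at most $1/M$, there are still at most $M$ points. The expected packing number of the points $(x,y,z)$ is therefore at most $\mathbb E\operatorname{Pack}(\mathcal W,\rho/4)+1$. Apply Lemma 4, noting that $\mathcal C\ge1$. ∎

For the rest of this appendix, constants may depend on $\Delta,D,G$. Let $R$ be a sufficiently small constant multiple of $\epsilon$, and set

$$K=\lceil\Delta/R^2\rceil,\qquad\lambda=\max\{\kappa^{-1/2},R^{q/(q+1)}\},\qquad\rho_*=8(1+D)\lambda^{1/q}.$$

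Then $\rho_*\ge8R$ and $N_q=\Theta(\rho_*/(\lambda R^3))$. In view of Lemma 5, our goal is

$$\mathcal C=O\big(\rho_*/(\lambda R)\big).\tag{8}$$

**Lemma 6 (Coarse scales).** *Suppose $\|x_{k+1}-x_k\|\le R$ for $k<K$, and the $x$-part of every query is within $R$ of some $x_k$. Then $\rho^2\operatorname{Pack}(\mathcal W,\rho)=O(\rho_*/(\lambda R))$ for $\rho_*\le\rho\le1$.*

*Proof.* The path of centers is covered by at most $1+8KR/\rho=O(1/(R\rho))$ balls of radius $\rho/8$. Doubling the radii covers the $x$-parts of all queries. The set $\mathcal Y$ is covered by balls of radius $\rho/4$ whose number is at most

$$(1+8D/\rho)^q\le\lambda^{-1}(\rho_*/\rho)^q\le\rho_*/(\lambda\rho).$$

A product of two such balls has diameter less than $\rho$, so it contains at most one point of a packing. ∎

**Lemma 7 (Cutting planes).** *Let $\eta=R\max\{\sqrt\mu,R\}$. Suppose every $v^t$ in Algorithm 3 has error at most $2R$ and every $u^t$ has error at most $2\eta$. For a suitable $m=O(q\log(2/R))$, the output satisfies $\|\nabla\Phi_{1/2\ell}(\hat x)\|=O(R)$.*

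*Proof.* Passing to the affine hull, we may assume that $\mathcal Y$ has nonempty interior. By smoothness, $\|u^t\|\le B:=G+(K+1)R+D+2$. Put $\alpha=R^2/(B(1+D))$ and $m=\lceil3q\log(1/\alpha)\rceil$. We claim that

$$\max_{y\in\mathcal Y}\sum_t\pi_t\langle u^t,y-y^t\rangle\le R^2.\tag{9}$$

This is clear if some $u^t=0$. Otherwise we use Grünbaum's theorem [24]: a halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. Hence $\operatorname{vol}\mathcal Y^{m+1}<\alpha^q\operatorname{vol}\mathcal Y$. For each $y\in\mathcal Y$, some point of $(1-\alpha)y+\alpha\mathcal Y$ has therefore been cut off, and so $\min_t\langle u^t,y-y^t\rangle\le\alpha BD\le R^2$. The minimax theorem gives (9).

Let $\Psi=\sum_t\pi_tF(\cdot,y^t)$ and $\nu=\sum_t\pi_t\|v^t\|$. Our choice of $\eta$ ensures that

$$2\eta\|y-y^t\|-\tfrac\mu2\|y-y^t\|^2\le2(1+D)R^2\qquad(y\in\mathcal Y).$$

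We now use, in order, weak convexity in $x$, concavity in $y$ together with (9), and smoothness in $x$. For every $y\in\mathcal Y$,

$$\begin{aligned}F(x_{k+1},y)&\le\sum_t\pi_tF(x_k+s^t,y)+\tfrac12R^2\\&\le\sum_t\pi_tF(x_k+s^t,y^t)+(\tfrac72+2D)R^2\\&\le\Psi(x_k)-R\nu+(6+2D)R^2.\end{aligned}$$

Since $\Psi\le\Phi$, a stage with $\nu>(7+2D)R$ decreases $\Phi$ by more than $R^2$. This cannot happen $K$ times, so the algorithm stops with $\nu\le(7+2D)R$.

At that stage $\|\nabla\Psi(x_k)\|\le\nu+2R=O(R)$. By smoothness, $\|\nabla\Psi(x_{k+1})\|=O(R)$ and $\Psi(x_k)\le\Psi(x_{k+1})+O(R^2)$. The last display then gives $\Phi(x_{k+1})-\Psi(x_{k+1})=O(R^2)$. Apply Lemma 1. ∎

### B.1 Proof of Theorem 2

If $q\ge\log(1/R)$, then $N_q=\Theta(\sqrt{\bar\kappa}\,\epsilon^{-3})$ and Theorem 1 suffices. We may therefore assume $q<\log(1/R)$.

**Case $\lambda=\kappa^{-1/2}$.** Run Algorithm 1 with $P=1$. In each run, obtain the refreshes from Lemma 5 with $\eta=R/\sqrt n$, $M=K$ and $p=1/K$. By Appendix A.1, the output is $\epsilon$-stationary.

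Let $\Lambda$ be the length of the polygonal path through the queries $(x_k,y_k)$. By Cauchy–Schwarz and (7),

$$\mathbb E\Lambda\le\sum_k\sqrt{nS_k}\le\sqrt{nKS}=O\big(1/(\lambda R)\big).$$

Since $\operatorname{Pack}(\mathcal W,\rho)\le1+\Lambda/\rho$, the radii $\rho\le\min\{1,\rho_*\}$ satisfy the bound in (8). Lemma 6 covers the remaining radii. The refreshes thus cost $\tilde O(N_q)$ primal calls and $\tilde O(\kappa N_q)$ other calls.

The inner loops make $O(Kn)=O(\lambda^{-2}R^{-2})$ primal calls. This is $O(N_q)$ because $R\le\lambda^{(q+1)/q}$. They make $2n$ times as many other calls. Finally, $\kappa\le R^{-2}$ in this case, so $\kappa=O(\bar\kappa)$.

**Case $\lambda=R^{q/(q+1)}$.** Run Algorithm 3 with the estimates of Lemma 5. Take $\eta$ and $m$ from Lemma 7, $M=2Km$ and $p=\min\{1/M,R^4\}$. With probability at least $1-3R^4$, the hypotheses of Lemma 7 hold.

The output is always within $KR$ of $x_0$. The map $\nabla\Phi_{1/2\ell}$ is $2\ell$-Lipschitz, and its squared norm at $x_0$ is at most $4\ell\Delta$. Its squared norm at the output is therefore always $O(R^{-2})$, so the exceptional event contributes $O(R^2)$ to the expectation. Hence the output is $\epsilon$-stationary.

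For $\rho\le\rho_*$, the identity $\lambda^{1/q}=R/\lambda$ gives

$$\rho^2\operatorname{Pack}(\mathcal W,\rho)\le M\rho_*^2=O\big(m\rho_*/(\lambda R)\big).$$

Together with Lemma 6, this proves (8) up to the factor $m=O(\log^2(2/R))$. Since $R^2/\eta^2=O(\bar\kappa)$, Lemma 5 gives both claimed counts. ∎

## C Proof of the Lower Bound

**Proof sketch.** The primal variable consists of a clock, $T$ keys and a chain of $T$ locks. Opening a lock requires the previous lock and the corresponding key. The clock drives the dual maximizer around a $\rho$-separated subset of $\mathcal Y$. Each key is visible only in its own cell of radius about $\rho$ in clock–dual space, where mean-square smooth noise can hide it for about $\rho^2/\epsilon^2$ calls. One tour of $\mathcal Y$ moves the clock by at least $\rho$, so the next tour meets new cells.

Notation in this appendix is local, and $C$ denotes absolute constants. The first lemma lets the dual maximizer follow an arbitrary Lipschitz curve without harming smoothness.

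**Lemma 8.** *Let $Y:\mathbb R\to\mathbb R^q$ be bounded and 1-Lipschitz. There is a function $Q\ge0$ on $\mathbb R\times\mathbb R^q$ with 4-Lipschitz gradient that is $\frac43$-strongly convex in $y$. Both $Q$ and $\nabla Q$ vanish on the graph of $Y$.*

*Proof.* Following the double envelope of [23], define

$$Q_0(t,y)=\sup_{t'}\{\|y-Y(t')\|^2-(t-t')^2\},\qquad Q(w)=\inf_{w'}\{Q_0(w')+2\|w-w'\|^2\}.$$

The function $Q_0$ is finite and nonnegative. It vanishes on the graph because $Y$ is 1-Lipschitz. Since $0\le Q\le Q_0$, so does $Q$.

We can write $Q_0=\|y\|^2-t^2+E$, where $E$ is a supremum of affine functions. Completing squares gives

$$Q(t,y)=\tfrac23\|y\|^2-2t^2+\inf_{t',y'}\big\{E(t',y')+3\|y'-\tfrac23y\|^2+(t'-2t)^2\big\}.$$

The infimum is convex in $(t,y)$. This proves strong convexity in $y$ and convexity of $Q+2\|\cdot\|^2$. Also, $Q-2\|\cdot\|^2$ is concave, being an infimum of affine functions. Thus $Q$ has a 4-Lipschitz gradient, and this gradient vanishes at the minimizers of $Q$. ∎

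### C.1 The hard problem

We fix a large absolute constant $C_1$ and then a larger one $C_2$. The constant $L\ge1$ obtained in Lemma 9 depends on neither. Put

$$a=16\epsilon,\qquad\lambda=\max\{(L/\kappa)^{1/2},(C_2a)^{q/(q+1)}\},\qquad\rho=\lambda^{1/q},\qquad s=\lambda\rho,\qquad T=\lceil1/(as)\rceil.$$

Then $s\ge C_2a$. If the constant $c$ in Theorem 3 is small, then also $\lambda\le1/8$. Write $x=s\cdot(\tau,\alpha,\beta)$, with clock $\tau\in\mathbb R$, keys $\alpha\in\mathbb R^T$ and locks $\beta\in\mathbb R^T$.

**The tour.** Take a maximal subset of the unit ball with pairwise distances at least $\rho$. The open balls of radius $\rho$ around its points cover the unit ball. Hence it has at least $\rho^{-q}=1/\lambda$ points, and the graph joining points at distance less than $2\rho$ is connected.

The cube of a connected graph with at least three vertices is Hamiltonian [25]. We can therefore list the points periodically as $o_1,o_2,\dots$, each once per period, with $\|o_{j+1}-o_j\|\le6\rho$. Set $Y(6\rho\tau)=o_j$ for $\tau\in[2j-2,2j-1]$, interpolate linearly, and extend constantly to $\tau<0$. This curve is 1-Lipschitz and lies in $\mathcal Y$. Let $Q$ be given by Lemma 8.

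**The cells.** The points $c_j=(2(j-1)s,o_j)$ are pairwise at least $\rho$ apart. Indeed, if $o_j=o_{j'}$ and $j\ne j'$, then $|j-j'|\ge1/\lambda$, so the first coordinates differ by at least $2\rho$.

Let $B_j:\mathbb R^{1+q}\to[0,1]$ be a smooth radial bump, equal to 1 within $\rho/4$ of $c_j$ and to 0 beyond $\rho/3$. The supports are disjoint, $\|\nabla B_j\|\le C/\rho$, and $\|\nabla^2B_j\|\le C/\rho^2$.

**The chain.** Fix smooth nondecreasing functions $\theta$ and $\chi$ such that:

- $\theta=0$ on $(-\infty,0]$ and $\theta=1$ on $[1,\infty)$;
- $\chi(t)=t$ on $[-1,1]$, $|\chi|\le2$, and $\chi'$ has compact support.

Let $\psi(t)=\theta(4t-1)$ and $\bar\psi(t)=\theta(4t-2)$. With $\beta_0=1$ and $\beta_{T+1}=0$, define

$$\gamma_j=\psi(\beta_{j-1})\psi(\alpha_j)+\psi(\beta_j)+\psi(\beta_{j+1}),$$

$$\Omega=\int_0^\tau(2\theta(t)-1)\,dt-2\sum_{j=1}^T\bar\psi(\beta_j)\int_{\tau-2j}^{\tau-2j+2}\theta(t)\,dt,$$

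$$\phi=\tfrac12\|\alpha\|^2+\tfrac12\|\beta\|^2-\sum_{j=1}^T\gamma_j\,(2+\chi(\beta_j))+C_1\Omega.$$

The objective and its samples are

$$F(x,y)=as\Big[\phi-\sum_{j=1}^TB_j(s\tau,y)\chi(\alpha_j)\Big]-\lambda^2Q(6\rho\tau,y),$$

$$f(x,y;\zeta)=F(x,y)-\sum_{j=1}^T\Big(\frac{\zeta_j}p-1\Big)\,a\rho\,B_j(s\tau,y)\chi(\lambda\alpha_j).$$

Here the $\zeta_j$ are independent Bernoulli variables with mean $p=(a/\rho)^2$. The starting point is $(0,o_1)$.

**Lemma 9.** *This problem satisfies Assumption 1 with $L,\sigma,\Delta,G$ absolute constants, and $F(x,\cdot)$ is $\lambda^2$-strongly concave.*

*Proof.* Each lock interacts only with its key, its two neighboring locks and the clock. At any $\tau$, at most two terms of the sum in $\Omega$ have a nonzero $\tau$-derivative. Hence $\|\nabla^2\phi\|\le CC_1$.

In the variables $(x,y)$, the first term of $F$ therefore has Hessian norm at most $CC_1a/s\le1$, for large $C_2$. Its $y$-block has norm at most $Cas/\rho^2=C\lambda^2a/s\le\lambda^2/3$. Since $6\rho\tau=6(s\tau)/\lambda$, the second term of $F$ has a 144-Lipschitz gradient. It is also $\frac43\lambda^2$-strongly concave in $y$. This proves smoothness and strong concavity.

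Each function $a\rho B_j\chi(\lambda\alpha_j)$ has gradient norm at most $Ca$ and Hessian norm at most $Ca/\rho$ in $(x,y)$. Their supports are disjoint, and $\mathbb E(\zeta_j/p-1)^2\le\rho^2/a^2$. This gives (2) with absolute constants.

Finally, $|\Phi-as\phi|\le2as$, $\phi(0)=0$, $\phi\ge-CC_1T$ and $asT\le2$. At the starting point $\nabla_yF=0$ and $\|\nabla_xF\|\le(C_1+1)a$. These facts bound $\Delta$ and $G$. ∎

In particular, $F(x,\cdot)$ is $(L/\kappa)$-strongly concave, as required.

**Lemma 10.** *If $\|\nabla\Phi(x)\|<a/4$, then $\beta_T>3/4$.*

*Proof.* By Danskin's theorem, $\nabla\Phi(x)=\nabla_xF(x,y^*)$, where $y^*$ is the unique maximizer. Apart from the two squared norms, all terms of $F$ are nonincreasing in each key and each lock. Hence

$$\frac1a\frac{\partial F}{\partial(s\alpha_j)}\le\alpha_j-B_j\chi'(\alpha_j),\qquad\frac1a\frac{\partial F}{\partial(s\beta_j)}\le\beta_j-\gamma_j\chi'(\beta_j).$$

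For $t\le3/4$ and $w\ge1$ we have $t-w\chi'(t)\le-1/4$. Therefore

$$B_j(s\tau,y^*)=1\ \Rightarrow\ \alpha_j>\tfrac34,\qquad\qquad\gamma_j\ge1\ \Rightarrow\ \beta_j>\tfrac34.\tag{10}$$

Let $i\in\{0,\dots,T\}$ be the largest index with $\beta_i\ge1/2$. Applying (10) to $j=i,i-1,\dots,1$ shows that $\beta_1,\dots,\beta_i>3/4$. Thus $\bar\psi(\beta_j)$ equals 1 for $j\le i$ and 0 for $j>i$. The derivative of $\Omega$ telescopes to

$$\partial_\tau\Omega=2\theta(\tau-2i)-1.$$

Write $\bar y=Y(6\rho\tau)$. Since $\nabla Q$ vanishes on the graph, strong concavity gives

$$\|y^*-\bar y\|\le\lambda^{-2}\|\nabla_yF(x,\bar y)\|\le\frac{Cas}{\lambda^2\rho}=\frac{Ca}\lambda.$$

So $Q$ contributes at most $24\lambda\|y^*-\bar y\|\le Ca$ to $|\partial F/\partial(s\tau)|$, and the bumps contribute at most $Cas/\rho\le Ca$. These constants do not depend on $C_1$. For large $C_1$, the hypothesis forces $|\partial_\tau\Omega|<1$, and hence $\tau\in(2i,2i+1)$.

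Suppose $i<T$. Then $\bar y=o_{i+1}$, and $(s\tau,\bar y)$ is within $s\le\rho/8$ of $c_{i+1}$. All bumps are locally constant there, so $\nabla_yF(x,\bar y)=0$. Thus $y^*=\bar y$ and $B_{i+1}(s\tau,y^*)=1$. Now (10) gives $\alpha_{i+1}>3/4$, hence $\gamma_{i+1}\ge1$, and hence $\beta_{i+1}>3/4$. This contradicts the choice of $i$. Therefore $i=T$. ∎

### C.2 Proof of Theorem 3

Suppose $\beta_T=0$ at $x$ and $\|\nabla\Phi_{1/2L}(x)\|<a/4$. The proximal point $x'$ then satisfies $\|\nabla\Phi(x')\|<a/4$ and $\|x'-x\|<a/(8L)<3s/4$, contradicting Lemma 10. Thus $\|\nabla\Phi_{1/2L}(x)\|\ge4\epsilon$ whenever $\beta_T=0$. An $\epsilon$-stationary output must have $\beta_T\ne0$ with probability at least $15/16$.

Call a coordinate *discovered* once a primal response is nonzero in it. Fix $j$, and consider the first call that discovers a lock of index at least $j$. Its query has $\beta_l=0$ for all $l\ge j$. The response in lock $l\ge j$ is then $-a\gamma_l$. This vanishes for $l>j$ and equals $-a\psi(\beta_{j-1})\psi(\alpha_j)$ for $l=j$. So key $j$ was discovered earlier. In particular, discovering lock $T$ requires discovering all $T$ keys.

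While key $j$ is undiscovered, every query has $\alpha_j=0$. At such a point

$$\frac{\partial f(x,y;\zeta)}{\partial(s\alpha_j)}=-a\,B_j(s\tau,y)\,\frac{\zeta_j}p,$$

and neither the value nor any other partial derivative depends on $\zeta_j$. Given the history, the bit $\zeta_j$ of any sample is therefore either known to be zero or still Bernoulli with mean $p$.

At most one bump is nonzero at a query. Each primal call thus discovers at most one key, and does so with conditional probability at most $p$. If $N$ is the number of primal calls, it follows that $p\,\mathbb EN\ge\frac{15}{16}T$. Hence

$$\mathbb EN\ge\frac{15}{16}\cdot\frac{\rho^2}{a^3s}=\frac{15}{16}\cdot\frac{\lambda^{-(q-1)/q}}{a^3}\ge cN_q.\qquad∎$$
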